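\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\OU}{\Omega_{\mathrm U}}
\newcommand{\OB}{\Omega_{\mathrm B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp guarantees for gradient estimation\\ with few measurement positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased gradient estimation in variational quantum algorithms can require very many distinct circuits. Bittel, Watty and Kliesch proved that a central difference retains $99\%$ of the correlation with the true derivative that the optimal unbiased rule achieves, for every prior and measurement budget. We find the exact constant in their theorem and determine how the guarantee improves with the number $n$ of measurement positions. The worst-case loss is $\Theta(n^{-3})$, and this rate is attained by a rule that depends on neither the prior nor the budget. We then replace the unbiased rule by a stronger benchmark, the optimal Bayesian linear estimator. One position can fall behind it by a factor logarithmic in the spectral width of the generator, and by no more. Two positions always retain a third of the optimal correlation. As $n$ grows, the best spectrum-independent guarantee tends to exactly one half.
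\end{abstract}

\section{Introduction}

Training a variational quantum algorithm (VQA) by gradient descent requires many estimates of partial derivatives. Each is formed from measurements at shifted values of one circuit parameter. This consumes two resources: the total number $m$ of measurement rounds, and the number $n$ of measurement positions, each of which requires its own pair of circuits. For a generator with integer eigenvalues and spectral width $\nu$, the standard unbiased rule of minimal variance uses $\nu$ positions \cite{WIWL}.

Bittel, Watty and Kliesch \cite{BWK} studied this problem with a prior on the cost function. They measured the quality of an estimator by its relative correlation $\Omega$ with the true derivative. Write $\Omega_n$ for the best value achievable with $n$ positions and $\OU$ for that of the unbiased rule. Their Theorem~4 states that
\begin{equation}\label{eq:old}
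\Omega_1\ge 0.99\,\OU
\end{equation}
for all priors and budgets. Their Corollary~1 gives the factor $0.975$ for a fixed position that depends only on $\nu$.

This leaves two questions. How quickly do further positions close the remaining gap? And can a few positions compete with the \emph{optimal} linear estimator, whose correlation $\OB$ may be much larger than $\OU$? In this work we answer both.
\begin{enumerate}
\item[(i)] The best constant in Eq.~\eqref{eq:old} is $0.9935\ldots$ (Theorem~\ref{thm:single}).
\item[(ii)] For every $n$ we have $\Omega_n^2\ge(1-2/n^3)\,\OU^2$ (Theorem~\ref{thm:cubic}). A fixed rule attains the same order (Theorem~\ref{thm:universal}), and no choice of positions gives a better one (Theorem~\ref{thm:lower}).
\item[(iii)] The worst-case ratio $\Omega_n/\OB$ is $\Theta(1/\log\nu)$ for $n=1$. For $n\ge2$, its infimum over all spectra lies between $1/3$ and $1/2$ and tends to $1/2$ (Theorems~\ref{thm:bayes} and~\ref{thm:half}).
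\end{enumerate}
Throughout we use the model of Ref.~\cite{BWK}. Shot noise is the only noise, its variance does not depend on the position, and the rounding of shot numbers to integers is ignored.

\subsection{Related work}

Exact parameter shift rules for general spectra are given in Refs.~\cite{WIWL,KE}, and their variance is optimized in Refs.~\cite{Theis1,Lai,BBW}. If only the spectral width is known, one can use a rule with infinitely many positions, called the Nyquist or triangle shift rule \cite{Theis2,BBW}. It is a classical formula of Boas \cite{Boas}, and our constructions start from it.

Biased estimators have also been considered. Mari, Bromley and Killoran \cite{Mari} compare finite differences with rescaled shift rules. Abramavicius et al.\ \cite{aGPSR} propose approximate rules with few positions and bound their bias by an expansion for small shifts. Pedrielli et al.\ \cite{Ped} estimate derivatives by Gaussian process regression. We are not aware of an earlier improvement of Eq.~\eqref{eq:old}, or of a spectrum-independent comparison of $\Omega_n$ with $\OB$.

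The exponent in (ii) has a precedent in approximation theory. Improving on Ismagilov \cite{Ism}, Maiorov \cite{Mai} showed that the best $n$-term trigonometric approximation of $|\sin x|$ has uniform error of order $n^{-3/2}$. From this literature, see also Ref.~\cite{DT}, we take the idea of keeping the first terms of a series and thinning the rest in dyadic blocks. Our problem has additional requirements. The weights must have the minimal $\ell_1$-norm, the error must be one-sided and small relative to the frequency, and the lower bound must cover arbitrary real positions. We also use Maurey's sampling argument \cite{Pisier} and discrepancy rounding \cite{Spencer,LSV}.

\subsection{Notation}

We write $[\nu]=\{1,\dots,\nu\}$ and $u_+=\max\{u,0\}$. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. Averages over the prior and the shot noise are written $\langle\cdot\rangle$, while $\EE$ refers to random choices made in a proof.

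\section{Gradient estimation with a prior}\label{sec:model}

We recall the setting of Ref.~\cite{BWK}. Let $F(x)$ be the cost function when one parameter is shifted by $x$. Its odd part and the derivative of interest are
\begin{equation}
f(x)=\frac{F(x)-F(-x)}2=\sum_{\mu\in[\nu]}a_\mu\sin(\mu x),\qquad \delta=F'(0)=\sum_{\mu\in[\nu]}\mu a_\mu .
\end{equation}
The prior has a diagonal second moment matrix, so $\langle a_\mu a_{\mu'}\rangle=0$ for $\mu\ne\mu'$. We encode it in the probability distribution
\[
p(\mu)=\mu^2\langle a_\mu^2\rangle/\langle\delta^2\rangle .
\]
Every distribution on $[\nu]$ arises in this way. To see this, take the generator $\operatorname{diag}(0,1,\dots,\nu)$, the uniform superposition as initial state, an observable $\sum_\mu o_\mu(|0\rangle\langle\mu|+|\mu\rangle\langle0|)$ and a uniformly random parameter.

A \emph{strategy} consists of real positions $x_1,\dots,x_n$ and weights $w_1,\dots,w_n$. It returns $\hat\delta=\sum_iw_i\hat f(x_i)$, where $\hat f(x_i)$ is an empirical mean. By periodicity and oddness, the positions can be moved into $[0,\pi]$ without increasing their number or the $\ell_1$-norm of the weights. With each strategy we associate
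\begin{equation}
G(\mu)=\sum_iw_i\sin(\mu x_i),\qquad g(\mu)=\frac{G(\mu)}{\mu},\qquad W=\sum_i|w_i| .
\end{equation}
If the single-shot variance is $\sigma^2$, the optimal division of $m$ rounds gives a statistical error $\sigma^2W^2/m$. Set
\[
\beta=\frac{\sigma^2}{m\langle\delta^2\rangle},\qquad \alpha=\nu^2\beta .
\]
The normalized mean squared error and the relative correlation are
\begin{align}
\err&=\frac{\langle(\hat\delta-\delta)^2\rangle}{\langle\delta^2\rangle}=\int(1-g)^2\dd p+\beta W^2,\label{eq:err}\\
\Omega^2&=\frac{\langle\hat\delta\delta\rangle^2}{\langle\delta^2\rangle\langle\hat\delta^2\rangle}=\frac{(\int g\dd p)^2}{\int g^2\dd p+\beta W^2}.\label{eq:omega}
\end{align}
Minimizing $\err$ over a common factor in the weights gives $1-\Omega^2$. Hence $1-\Omega_n^2$ is the least error achievable with at most $n$ positions.

The three estimators of Ref.~\cite{BWK} are as follows. The single-position estimator (SLGE) attains $\Omega_1$. The Bayesian linear gradient estimator (BLGE) minimizes Eq.~\eqref{eq:err} over all strategies and attains $\OB=\max_n\Omega_n$ \cite[Theorem~1]{BWK}. The unbiased estimator (ULGE) has $g=1$ on $[\nu]$ and $W=\nu$ \cite[Theorem~2]{BWK}. Its error is therefore $\alpha$, and
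\begin{equation}
\OU^2=\frac1{1+\alpha}.
\end{equation}

We often find good strategies by drawing them at random. Every strategy with at most $n$ positions satisfies $|\int g\dd p|\le\Omega_n(\int g^2\dd p+\beta W^2)^{1/2}$. For a random such strategy, Jensen's inequality then gives
\begin{equation}\label{eq:random}
\Omega_n^2\ge\frac{(\EE\int g\dd p)^2}{\EE\left[\int g^2\dd p+\beta W^2\right]} .
\end{equation}

\section{Comparison with the unbiased estimator}

A small one-sided bias at minimal statistical error is enough to compete with ULGE for all priors at once.

\begin{lemma}\label{lem:onesided}
If a strategy has $W\le\nu$ and $1\le g\le1+\varepsilon$ on the support of $p$, then $\Omega^2\ge(1-\varepsilon^2/4)\,\OU^2$. If also $\alpha\ge\varepsilon/2$, then $\Omega\ge\OU$.
\end{lemma}

\begin{proof}
Let $M\ge1$ and $V\le\varepsilon^2/4$ be the mean and variance of $g$ under $p$. Then
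\[
\frac{\Omega^2}{\OU^2}\ge\frac{(1+\alpha)M^2}{M^2+V+\alpha}\ge\frac{M^2+\alpha}{M^2+\alpha+V}\ge1-V .
\]
Moreover, $V\le\int(g-1)^2\dd p\le\varepsilon(M-1)\le\frac\varepsilon2(M^2-1)$. For $\alpha\ge\varepsilon/2$ this gives $M^2+V+\alpha\le(1+\alpha)M^2$.
\end{proof}

\subsection{A single position}

\begin{theorem}\label{thm:single}
For every prior and budget, $\Omega_1\ge\kappa\,\OU$, where
\[
\kappa=\min_{1\le x\le\pi/2}\frac{1+x\sin x}{x+\sin x}=0.9935\ldots
\]
No larger constant is valid for all $\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:single}. It refines the argument of Ref.~\cite{BWK}, where priors concentrated at the two ends of the spectrum already appear. The new parts are the choice of position and the proof that the bound is tight.

\subsection{Several positions}

\begin{theorem}\label{thm:cubic}
For every prior, every budget and every $n\ge1$,
\[
\Omega_n^2\ge\Big(1-\frac2{n^3}\Big)\OU^2 .
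\]
\end{theorem}

Thus $11$ positions retain $99.9\%$ of $\OU$ and $22$ positions retain $99.99\%$, whatever the spectrum. The proof, in Appendix~\ref{app:cubic}, keeps the first terms of Boas' series and samples neighbouring pairs from its tail. Which sample is good may depend on the prior. The next theorem removes this dependence.

\begin{theorem}\label{thm:universal}
There is an absolute constant $C_0$ with the following property. For every $n$ and $\nu$ there is a strategy with at most $n$ positions and $W=\nu$ such that
\[
1\le g(\mu)\le1+C_0n^{-3/2}\qquad\text{for all real }\mu\in(0,\nu].
\]
For every prior and budget it satisfies $\Omega^2\ge(1-\frac14C_0^2n^{-3})\,\OU^2$. It satisfies $\Omega\ge\OU$ whenever $\alpha\ge\frac12C_0n^{-3/2}$.
\end{theorem}

The strategy is constructed in Appendix~\ref{app:universal}, and the last two claims follow from Lemma~\ref{lem:onesided}. For comparison, truncating Boas' series after $n$ terms leaves a relative bias of order $1/n$ at $\mu=\nu$. The guarantees in Theorems~\ref{thm:single}--\ref{thm:universal} do not use that the frequencies are integers, so they also apply to non-periodic gates.

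\subsection{A matching lower bound}

The rates above are optimal, even if positions and weights are tuned to the prior and the budget.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. Let $n\ge1$ and $\nu\ge6n$, and let $p$ be the equal mixture of the point mass at $\nu$ and the uniform distribution on $[\nu]$. If $0<\alpha\le\gamma n^{-3/2}$, then every strategy with at most $n$ positions has a larger mean squared error than ULGE. In particular, at $\alpha=\gamma n^{-3/2}$,
\[
\Omega_n^2\le\Big(1-\frac{\gamma^2}{n^3}\Big)\OU^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A condition such as $\nu\ge6n$ is necessary, because ULGE itself uses only $\nu$ positions. We can now say how many positions are needed to lose nothing.

\begin{corollary}\label{cor:count}
Fix $\nu$ and $\alpha$. The least $n$ for which $\Omega_n\ge\OU$ holds for all distributions $p$ on $[\nu]$ is
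\[
\Theta\big(\min\{\nu,\;1+\alpha^{-2/3}\}\big).
\]
\end{corollary}

\begin{proof}
ULGE and Theorem~\ref{thm:universal} give the upper bound. By Theorem~\ref{thm:lower}, every $n\le\min\{\nu/6,(\gamma/\alpha)^{2/3}\}$ admits a prior with $\Omega_n^2\le1-\alpha<\OU^2$.
\end{proof}

Since $1/\alpha$ is proportional to $m$, the required number of positions grows as $m^{2/3}$ until it reaches order $\nu$.

\section{Comparison with the Bayesian estimator}

ULGE pays for the largest frequency even when that frequency carries almost no weight. A guarantee relative to $\OU$ can therefore be weak, and we now compare with $\OB$. Where two budgets occur, we show them as arguments of $\Omega$.

\begin{theorem}\label{thm:bayes}
For every prior on $[\nu]$ and every budget,
\[
\Omega_1\ge\frac{\OB}{5\log_2(2\nu)},\qquad
\Omega_2\ge\frac{\OB}3,\qquad
\Omega_n\ge\Big(\frac12-\frac{C}{n^{1/3}}\Big)\OB .
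\]
Furthermore, for $0<\lambda\le1$ and every integer $s\ge1$,
\begin{equation}\label{eq:four}
\Omega_{3s}^2\big((2+\lambda)^2m\big)\ge\Big(1-\frac8{\lambda^2s}\Big)\OB^2(m).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. Sampling a few positions of BLGE is not enough. Low frequencies can have very large amplitudes while contributing little to $\delta$, and BLGE may rely on all its positions to cancel them. We therefore pair each sampled position with a nearby one of opposite weight. This doubles $W$, which explains the factor $1/2$. The next theorem shows that this cost cannot be avoided.

\begin{theorem}\label{thm:half}
\textup{(a)} For every $\nu\ge2$ there are a prior on $[\nu]$ and a budget with $\Omega_1\le C\,\Omega_2/\log\nu$.

\textup{(b)} For every $n\ge1$ and $\varepsilon>0$ there are $\nu$, a prior on $[\nu]$ and a budget with $\Omega_n\le(\frac12+\varepsilon)\,\Omega_{n+1}$.
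\end{theorem}

The proof is in Appendix~\ref{app:half}. The examples have a wide spectrum and a small value of $\OB$. Since $\Omega_k\le\OB$ for every $k$, they show that the logarithm and the constant $1/2$ in Theorem~\ref{thm:bayes} are sharp.

This can also be expressed in measurement rounds. Equation~\eqref{eq:omega} implies
\begin{equation}\label{eq:scaling}
\Omega_n^2(tm)\le t\,\Omega_n^2(m)\qquad(t\ge1).
\end{equation}
By Eqs.~\eqref{eq:four} and~\eqref{eq:scaling}, a budget $4m$ recovers any fixed fraction below $1$ of $\OB(m)$, using a number of positions that depends on that fraction alone. By Theorem~\ref{thm:half}(b) and Eq.~\eqref{eq:scaling}, the factor $4$ cannot be lowered. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||c|c}
Positions & Worst-case $\Omega_n/\OU$ & Worst-case $\Omega_n/\OB$\\\hline\hline
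$n=1$ & $\kappa=0.9935\ldots$ & $\Theta(1/\log\nu)$ at width $\nu$\\
$n\ge2$ & $1-\Theta(n^{-3})$ & between $1/3$ and $1/2$\\
$n\to\infty$ & $1$ & $1/2$
\end{tabular}
\caption{Worst cases over priors, budgets and, unless indicated, spectral widths. Ref.~\cite{BWK} gave the lower bound $0.99$ for the top left entry.}
\label{tab:summary}
\end{table}

\section{Conclusion and outlook}

A few measurement positions reproduce the unbiased shift rule up to a loss of order $n^{-3}$, and this requires no prior. Against the optimal Bayesian linear estimator, a bounded number of positions costs a factor of four in measurement rounds in the worst case. Several questions remain.
\begin{itemize}
\item We have not determined the leading constant of the $n^{-3}$ loss, nor the exact worst case of $\Omega_n/\OB$ for a fixed $n\ge2$.
\item Theorem~\ref{thm:universal} uses discrepancy rounding. A closed formula with a small constant would be more useful in practice.
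\item It is open how many positions are needed, as a function of $\nu$, to guarantee more than half of $\OB$.
\end{itemize}

\section{Acronyms and list of symbols}

\begin{tabular}{ll}
VQA & variational quantum algorithm\\
BLGE, SLGE, ULGE & Bayesian, single-position and unbiased linear gradient estimators\\
$n$, $m$, $\nu$ & number of positions, number of rounds, spectral width\\
$p$ & share of each frequency in $\langle\delta^2\rangle$\\
$G$, $g$, $W$ & response, relative response and $\ell_1$-norm of a strategy\\
$\beta$, $\alpha$ & noise level $\sigma^2/(m\langle\delta^2\rangle)$ and its rescaling $\nu^2\beta$\\
$\err$, $\Omega$ & normalized mean squared error, relative correlation
\end{tabular}

\appendix
\section*{Appendices}

In Appendices~\ref{app:single}--\ref{app:lower} we divide frequencies and weights by $\nu$ and multiply positions by $\nu$. The frequencies then lie in $\{1/\nu,\dots,1\}$, the positions can be taken in $[0,\pi\nu]$, and $\err=\int(1-g)^2\dd p+\alpha W^2$.

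\section{A single position -- proof of Theorem~\ref{thm:single}}\label{app:single}

\subsection{The guarantee}

If $\alpha\ge(\pi-2)/4$, apply Lemma~\ref{lem:onesided} to $G(\mu)=\sin(\pi\mu/2)$, for which $1\le g\le\pi/2$. This gives $\Omega_1\ge\OU$.

Otherwise choose $x\in[1,\pi/2]$ with $x\sin x=1+2\alpha$, and take the weight $w=2/(x+\sin x)$. Then $w\sin x\le g\le wx$, so
\begin{equation}\label{eq:singleerr}
\err\le\frac{(x-\sin x)^2+4\alpha}{(x+\sin x)^2}=1-\frac1{1+\alpha}\Big(\frac{1+x\sin x}{x+\sin x}\Big)^2 .
\end{equation}
Hence $\Omega_1\ge\kappa\,\OU$. For later use, the inequality $1-\sin x\le\frac12(\frac\pi2-x)^2$ gives
\begin{equation}\label{eq:kappa}
1-\kappa=\max_{1\le x\le\pi/2}\frac{(x-1)(1-\sin x)}{x+\sin x}\le\frac{2(\pi/2-1)^3}{27(1+\sin1)}<0.008 .
\end{equation}

\subsection{Tightness}

The maximum in Eq.~\eqref{eq:kappa} is attained at an interior point $x_*$. Write $s_*=\sin x_*$, $c_*=\cos x_*$ and $d=s_*-x_*c_*>0$. Stationarity reads $(s_*+x_*c_*)(x_*+s_*)=(1+x_*s_*)(1+c_*)$, which rearranges to
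\begin{equation}\label{eq:stationary}
(x_*-s_*)\,d=(x_*s_*-1)(1+c_*).
\end{equation}
Thus $\alpha=(x_*s_*-1)/2$ is positive. Use this $\alpha$, and let $p$ have mass $q=1/(1+c_*)$ at $1$ and mass $1-q$ at $1/\nu$.

For any position $x$ and weight $w$, put
\[
u=|g(1/\nu)|=|w|\,\nu|\sin(x/\nu)|,\qquad v=|g(1)|=|w\sin x| .
\]
Both are even and $\pi\nu$-periodic in $x$, so we may assume $0\le x\le\pi\nu/2$. Let $\eta_\nu=\frac\pi2-\nu\sin\frac\pi{2\nu}$, which tends to $0$. Then
\[
|\sin x|\le d+\eta_\nu+c_*\,\nu\sin(x/\nu).
\]
For $x\le\pi/2$ this follows from the tangent bound $\sin x\le d+c_*x$. For larger $x$ the right side is at least its value at $\pi/2$, and hence at least $1$. Therefore $|w|\ge(v-c_*u)_+/(d+\eta_\nu)$, and
\[
\err\ge\Big(\frac d{d+\eta_\nu}\Big)^2\Psi(u,v),\qquad
\Psi(u,v)=q(1-v)^2+(1-q)(1-u)^2+\frac\alpha{d^2}(v-c_*u)_+^2 .
\]
The function $\Psi$ is convex. By Eq.~\eqref{eq:stationary} and $1-q=qc_*$, its gradient vanishes at $(u,v)=2(x_*,s_*)/(x_*+s_*)$. Its value there is the right side of Eq.~\eqref{eq:singleerr} at $x_*$, namely $1-\kappa^2\OU^2$. Hence $\limsup_{\nu\to\infty}\Omega_1/\OU\le\kappa$. \qed

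\section{Sparse shift rules}

\subsection{Preliminaries}

For $k\ge0$ set
\[
y_k=(k+\tfrac12)\pi,\qquad S_k(\mu)=(-1)^k\sin(y_k\mu),\qquad b_k=2/y_k^2 .
\]
Boas' formula is the Fourier series of the triangle wave: $\mu=\sum_{k\ge0}b_kS_k(\mu)$ for $\mu\in[0,1]$. The functions $S_k(\mu)/\mu$ are not bounded uniformly in $k$, so we regroup the series in pairs. Let $D_0=S_0$ and $D_j=(S_{j-1}+S_j)/2$ for $j\ge1$. With $\omega=\pi(1-\mu)$ we have $S_k(\mu)=\cos((k+\frac12)\omega)$. Hence, for $0<\mu\le1$,
\begin{equation}\label{eq:pair}
D_j(\mu)=\sin(\pi\mu/2)\cos(j\omega),\qquad 1\le\frac{\sin(\pi\mu/2)}{\mu}\le\frac\pi2 .
\end{equation}

Put $\tilde q_j=2\sum_{i\ge0}(-1)^ib_{j+i}$, so that $\tilde q_j+\tilde q_{j+1}=2b_j$. Since $(b_k)$ is decreasing and convex, $(\tilde q_j)$ is decreasing, and thus $\tilde q_{j+1}\le b_j\le\tilde q_j$. Define $q_0=\tilde q_0/2$ and $q_j=\tilde q_j$ for $j\ge1$. Then
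\begin{equation}\label{eq:q}
\mu=\sum_{j\ge0}q_jD_j(\mu),\qquad\sum_{j\ge0}q_j=1,\qquad q_0\ge\frac4{\pi^2},\qquad\frac1{12j^2}\le q_j\le\frac1{j^2}\quad(j\ge1).
\end{equation}
Any finitely supported probability vector $q'$ defines a strategy $G=\sum_jq'_jD_j$ with $W=1$ and at most $2|\operatorname{supp}q'|$ positions.

\begin{lemma}\label{lem:cos}
For every integer $L\ge1$ and $\omega\in[0,\pi]$,
\[
\sum_{j=L+1}^{5L}(1-\cos j\omega)\ge2L\min\{1,(L\omega/\pi)^2\}.
\]
\end{lemma}

\begin{proof}
If $L\omega\le\pi/2$, each of the $L$ terms with $j\le2L$ is at least $2(L\omega/\pi)^2$. Otherwise $|\sum_j\cos j\omega|\le1/\sin(\omega/2)\le\pi/\omega\le2L$, and there are $4L$ terms.
\end{proof}

Spencer's theorem \cite{Spencer} states that for every $A\in[-1,1]^{M\times M}$ there is $\chi\in\{\pm1\}^M$ with $\|A\chi\|_\infty\le C\sqrt M$. Adding zero columns extends this to matrices with fewer columns. We use the following standard consequence \cite{LSV}.

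\begin{lemma}\label{lem:round}
Let $A$ have entries in $[-1,1]$, with $M$ rows and at most $M$ columns. For every vector $z\ge0$ there is an integer vector $z'\ge0$ with $\|A(z-z')\|_\infty\le C\sqrt M$.
\end{lemma}

\begin{proof}
Truncate the entries of $z$ to $r$ binary places, with $r$ so large that $Az$ changes by at most $1$. Apply Spencer's theorem to the columns whose entry of $z$ has $r$-th place equal to $1$, and add $2^{-r}\chi$ to these entries. This clears the $r$-th place, keeps $z\ge0$, and changes $Az$ by at most $2^{-r}C\sqrt M$. Repeat for the places $r-1,\dots,1$ and sum the errors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cubic}}\label{app:cubic}

For $n\le5$ the claim follows from Theorem~\ref{thm:single}, since Eq.~\eqref{eq:kappa} gives $\kappa^2\ge1-2/125$.

For $n\ge6$ let $s=\lceil n/8\rceil$ and $K=n-2s-1$. By convexity of $y\mapsto y^{-2}$,
\[
T:=\sum_{j>K}q_j=2\sum_{i\ge0}b_{K+1+2i}\le\frac2{\pi^2}\int_{K+1/2}^\infty\frac{\mathrm dy}{y^2}=\frac2{\pi^2(K+\frac12)} .
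\]
Draw $J_1,\dots,J_s>K$ independently with probabilities $q_j/T$, and let
\[
G=\sum_{j\le K}q_jD_j+\frac Ts\sum_{r=1}^sD_{J_r}.
\]
This strategy has $W=1$ and at most $K+1+2s=n$ positions. By Eqs.~\eqref{eq:pair} and~\eqref{eq:q}, every $\mu\in(0,1]$ satisfies $\EE g(\mu)=1$ and
\[
\operatorname{Var}g(\mu)\le\frac{\pi^2T^2}{4s}\le\frac1{\pi^2s(n-2s-\frac12)^2}.
\]

We claim that $s(n-2s-\frac12)^2\ge n^3/18$. For $n=6,7,8,9$ the left side is $12.25$, $20.25$, $30.25$ and $40.5$, which suffices. For $n\ge10$ the ratio $y=s/n$ lies in $[\frac18,\frac15]$, where $y(0.95-2y)^2\ge0.06$.

The variance is therefore at most $2/n^3$. Equation~\eqref{eq:random} gives
\[
\Omega_n^2\ge\frac1{1+2/n^3+\alpha}\ge\Big(1-\frac2{n^3}\Big)\OU^2 ,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Let $K$ be a large integer and $L=2^rK$, with $r\ge0$ chosen below. We construct a probability vector $q'$ supported in $\{0,\dots,L\}$. For $1\le j\le K$ we keep $q'_j=q_j$.

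\paragraph{Thinning the blocks.}
For $\ell=1,\dots,r$ let $N=2^\ell K$ and $\tau=2^{-3\ell/4}K^{-2}$. Apply Lemma~\ref{lem:round} to
\[
z_j=q_j/\tau,\qquad A_{ij}=\cos\frac{\pi ij}{4N}\qquad(N/2<j\le N,\quad0\le i\le4N),
\]
and put $q'_j=\tau z'_j$ on this block. Every $\omega\in[0,\pi]$ is within $\pi/(8N)$ of a grid point $\pi i/(4N)$. Bernstein's inequality states that $\|P'\|_\infty\le N\|P\|_\infty$ for trigonometric polynomials of degree $N$. So the supremum norm of such a cosine polynomial is at most twice its largest modulus on the grid, and
\[
\sup_\omega\Big|\sum_{N/2<j\le N}(q_j-q'_j)\cos j\omega\Big|\le C\tau\sqrt N=C\,2^{-\ell/4}K^{-3/2}.
\]
The row $i=0$ bounds the number of nonzero entries in the block by
\[
\sum_jz'_j\le\frac2{N\tau}+C\sqrt N=2^{1-\ell/4}K+C\sqrt N .
\]
Define $\Delta(\omega)=\sum_{j=1}^L(q_j-q'_j)(1-\cos j\omega)$. Summing over the blocks gives $\|\Delta\|_\infty\le C_1K^{-3/2}$ for an absolute constant $C_1\ge1$, and at most $C(K+\sqrt L)$ nonzero entries in total.

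Choose $r$ maximal with $L\le K^{3/2}/(750C_1)$, which is possible once $K$ exceeds an absolute constant. Then
\begin{equation}\label{eq:Delta}
\|\Delta\|_\infty\le\frac1{750L},\qquad L\ge cK^{3/2},\qquad\sqrt L\le K .
\end{equation}
Set $q'_0=1-\sum_{j=1}^Lq'_j$. The mean of $\Delta$ over a period is $\sum_{j=1}^L(q_j-q'_j)$, so $q'_0\ge q_0-\|\Delta\|_\infty>0$. Thus $q'$ is a probability vector. Its strategy has $W=1$ and at most $C_2K$ positions, for an absolute constant $C_2$.

\paragraph{The sign of the bias.}
Since $q$ and $q'$ both sum to $1$, Eqs.~\eqref{eq:pair} and~\eqref{eq:q} give
\[
g(\mu)-1=\frac{\sin(\pi\mu/2)}\mu\big(R(\omega)+\Delta(\omega)\big),\qquad R(\omega)=\sum_{j>L}q_j(1-\cos j\omega).
\]
Write $h(\omega)=\min\{1,(L\omega/\pi)^2\}$. Lemma~\ref{lem:cos} and Eq.~\eqref{eq:q} imply
\[
\frac{h(\omega)}{150L}\le R(\omega)\le\frac2L .
\]
On the other hand, $\Delta(0)=\Delta'(0)=0$ and $\|\Delta''\|_\infty\le L^2\|\Delta\|_\infty$. With Eq.~\eqref{eq:Delta} this yields
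\[
|\Delta(\omega)|\le\|\Delta\|_\infty\min\{1,L^2\omega^2/2\}\le5\|\Delta\|_\infty h(\omega)\le R(\omega).
\]
Hence $0\le g-1\le2\pi/L\le CK^{-3/2}$.

Taking $K=\lfloor n/C_2\rfloor$ proves the theorem for all large $n$. For the finitely many remaining $n$, use $G=D_0$ and enlarge $C_0$. \qed

\section{The lower bound -- proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\gamma\le1$. Suppose that a strategy with at most $n$ positions $x_i\in[0,\pi\nu]$ has $\err\le\alpha$. We show that its weight concentrates near the points $y_k$ and that little of it lies beyond $x\approx n$. It then cannot reproduce the terms of Boas' series at the points $y_k$ that it omits.

We use the inner product
\[
(\phi,\psi)=\frac1\nu\sum_{j=1}^{\nu-1}\phi(j/\nu)\psi(j/\nu)+\frac{\phi(1)\psi(1)}{2\nu}
\]
and its norm $\|\cdot\|$. Put $r(\mu)=G(\mu)-\mu$ and $D=W-G(1)\ge0$.

\subsection{Concentration near the lattice}

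The assumption $\err\le\alpha$ forces $W\le1$. We have $|1-g|\ge|r|$ on $(0,1]$, and $W^2\ge2W-1=1+2D+2r(1)$. Therefore
\[
0\ge\err-\alpha\ge\tfrac12r(1)^2+2\alpha r(1)+2\alpha D+\tfrac12\|r\|^2\ge-2\alpha^2+2\alpha D+\tfrac12\|r\|^2,
\]
and so
\begin{equation}\label{eq:Dr}
D\le\alpha,\qquad\|r\|\le2\alpha .
\end{equation}
Choose $\varphi_i\in\{\frac\pi2-x_i,\frac{3\pi}2-x_i\}$ such that $G(1-t)=\sum_i|w_i|\cos(\varphi_i+tx_i)$ for all $t$. Then $D=\sum_i|w_i|(1-\cos\varphi_i)$. Since $\cos^2x_i=\sin^2\varphi_i\le2(1-\cos\varphi_i)$, we obtain
\begin{equation}\label{eq:lattice}
\sum_i|w_i|\cos^2x_i\le2\alpha .
\end{equation}

\subsection{The weight at large positions}

The inequality $1-\cos(a-b)\le2(1-\cos a)+2(1-\cos b)$ gives, for $t\in[0,1]$,
\[
\sum_i|w_i|(1-\cos tx_i)\le2\big(W-G(1-t)\big)+2D\le2t+2|r(1-t)|+2\alpha .
\]
Let $L=\lfloor\nu/(6n)\rfloor\ge\nu/(12n)$, and average over $t=j/\nu$ with $L<j\le5L$. These values satisfy $t<1/n$. By Cauchy--Schwarz, the average of $|r(1-t)|$ is at most $\sqrt{\nu/(4L)}\,\|r\|\le2\sqrt{3n}\,\alpha$. As $\alpha\le n^{-3/2}$, the right side averages to at most $C/n$. Applying Lemma~\ref{lem:cos} on the left with $\omega=x_i/\nu$ yields
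\begin{equation}\label{eq:tail}
\sum_i|w_i|\min\{1,x_i^2/n^2\}\le C/n .
\end{equation}

\subsection{Testing the omitted terms}

The identity $\frac12+\sum_{j=1}^{\nu-1}\cos ja+\frac12\cos\nu a=\frac12\sin(\nu a)\cot(a/2)$ implies, for $0\le k<\nu$,
\begin{equation}\label{eq:kernel}
\big(S_k,\sin(x\,\cdot)\big)=-\frac{\cos x\,\sin(x/\nu)}{4\nu\sin\frac{x-y_k}{2\nu}\,\sin\frac{x+y_k}{2\nu}} .
\end{equation}
Letting $x\to y_l$ shows that $S_0,\dots,S_{\nu-1}$ are orthogonal, with $\|S_k\|^2=1/2$. Differentiating at $x=0$ gives
\[
(S_k,\mu)=\frac1{4\nu^2\sin^2(y_k/2\nu)}\ge\frac1{y_k^2},
\]
where $\mu$ denotes the identity function.

Among the $2n$ intervals $[k\pi,(k+1)\pi)$ with $n\le k<3n$, at least $n$ contain no position. Let $\mathcal T$ be a set of $n$ such indices, and put $\psi=\sum_{k\in\mathcal T}S_k$. Then
\begin{equation}\label{eq:psi}
\|\psi\|^2=\frac n2,\qquad(\psi,\mu)\ge\frac1{9\pi^2n}.
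\end{equation}

For $k\in\mathcal T$ we have $n\le y_k\le\pi\nu/2$. For $x\in[0,\pi\nu]$, both arguments in the denominator of Eq.~\eqref{eq:kernel} thus have modulus at most $3\pi/4$. It follows that
\[
\big|\big(S_k,\sin(x\,\cdot)\big)\big|\le\frac{C\,x|\cos x|}{(x+y_k)|x-y_k|}\le\frac{C\,|\cos x|\min\{1,x/n\}}{|x-y_k|}.
\]
The points $y_k$ with $k\in\mathcal T$ are $\pi$-separated and have distance at least $\pi/2$ from every $x_i$. Hence $\sum_{k\in\mathcal T}|x_i-y_k|^{-1}\le C\log(2n)$. By Cauchy--Schwarz and Eqs.~\eqref{eq:lattice} and~\eqref{eq:tail},
\[
|(\psi,G)|\le C\log(2n)\sum_i|w_i|\,|\cos x_i|\min\{1,x_i/n\}\le C\log(2n)\sqrt{\alpha/n}.
\]
Combining this with Eqs.~\eqref{eq:Dr} and~\eqref{eq:psi} gives
\[
\frac1{9\pi^2n}\le|(\psi,G)|+\|\psi\|\,\|r\|\le\frac1n\Big(C\sqrt\gamma\,\frac{\log(2n)}{n^{1/4}}+\sqrt2\,\gamma\Big).
\]
The ratio $\log(2n)/n^{1/4}$ is bounded, so this is a contradiction for a sufficiently small absolute $\gamma$.

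Thus $\err>\alpha$ for every strategy with at most $n$ positions. Consequently $\Omega_n^2\le1-\alpha=(1-\alpha^2)\,\OU^2$. \qed

\section{The Bayesian benchmark}

We return to the original units of Section~\ref{sec:model}.

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

Let $x_i$, $w_i$, $g$ and $W$ belong to BLGE, and write $B=\OB^2>0$. Its error is $1-B$, and optimality under rescaling gives
\begin{equation}\label{eq:B}
\int g\dd p=\int g^2\dd p+\beta W^2=B .
\end{equation}
For $\eta>0$ let $H$ be a real random variable with density $\frac\eta2\mathrm e^{-\eta|h|}$. Set
\[
\phi(\mu)=\EE\cos(\mu H)=\frac{\eta^2}{\eta^2+\mu^2},\qquad I=\int\phi\dd p .
\]
Independently of $H$, draw an index $i$ with probability $|w_i|/W$. We use the two random strategies
\[
G_1(\mu)=\eta\sin(\mu|H|),\qquad G_2(\mu)=W\sgn(w_i)\big[\sin(\mu x_i)-\sin(\mu(x_i+H))\big].
\]
They have one and two positions, and $\ell_1$-norms $\eta$ and $2W$. Their relative responses satisfy
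\begin{align*}
\EE g_1&=\phi,&\EE g_1^2&=\frac{2\eta^2}{\eta^2+4\mu^2}\le2\phi,\\
\EE g_2&=(1-\phi)g,&\EE g_2^2&\le\frac{4W^2\,\EE\sin^2(\mu H/2)}{\mu^2}=\frac{2W^2}{\eta^2}\phi .
\end{align*}
By Eq.~\eqref{eq:random},
\begin{equation}\label{eq:two}
\Omega_1^2\ge\frac{I^2}{2I+\beta\eta^2},\qquad
\Omega_2^2\ge\frac{(B-\int g\phi\dd p)^2}{2IW^2/\eta^2+4\beta W^2}.
\end{equation}

\paragraph{One position.}
The first inequality in Eq.~\eqref{eq:two} implies $I\le2\Omega_1^2+\Omega_1\sqrt\beta\,\eta$ for every $\eta$. Cover $[\nu]$ by $J\le\log_2(2\nu)$ intervals $[2^j,2^{j+1})$. For $\eta=2^{j+1}$ we have $\phi\ge1/2$ on the $j$-th interval, so its mass under $p$ is at most $4\Omega_1^2+2^{j+2}\Omega_1\sqrt\beta$. On the same interval, $2g-g^2\le\min\{1,2^{1-j}W\}$. Therefore
\[
B=\int(2g-g^2)\dd p-\beta W^2\le4J\Omega_1^2+8J\Omega_1\sqrt\beta\,W-\beta W^2\le20J^2\Omega_1^2 .
\]

\paragraph{Two positions.}
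Choose $\eta$ with $\beta\eta^2=B/3$. Write $I=zB$ and $\int g^2\dd p=bB$, so that $\beta W^2=(1-b)B>0$. If $z\ge1/3$, Eq.~\eqref{eq:two} gives
\[
\Omega_2^2\ge\Omega_1^2\ge\frac{z^2}{2z+1/3}\,B\ge\frac B9 .
\]
If $z<1/3$, we use $\int g\phi\dd p\le\sqrt{bz}\,B$, which follows from Cauchy--Schwarz and $\phi^2\le\phi$. Since $(1-\sqrt{bz})^2\ge(1-b)(1-z)$,
\[
\Omega_2^2\ge\frac{(1-\sqrt{bz})^2}{(1-b)(6z+4)}\,B\ge\frac{1-z}{6z+4}\,B\ge\frac B9 .
\]

\paragraph{Many positions.}
Take $\eta=\lambda W$. The average of $k$ independent copies of $G_1$ has expected error at most
\[
\int(1-\phi)^2\dd p+\frac2k+\beta\eta^2\le1-I+\frac2k+\beta\eta^2 .
\]
No strategy has error below $1-B$. Letting $k\to\infty$ and using Eq.~\eqref{eq:B} shows that $I\le B+\beta\eta^2\le2B$.

Now add the average of $s$ copies of $G_1$ to the average of $s$ copies of $G_2$, all independent. The result has at most $3s$ positions and $\ell_1$-norm at most $(2+\lambda)W$. Its relative response $\tilde g$ satisfies
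\[
1-\EE\tilde g=(1-\phi)(1-g),\qquad\operatorname{Var}\tilde g\le\frac2s(1+\lambda^{-2})\phi\le\frac{4\phi}{\lambda^2s}.
\]
With budget $(2+\lambda)^2m$, its expected error is at most
\[
\int(1-g)^2\dd p+\beta W^2+\frac{4I}{\lambda^2s}\le1-B+\frac{8B}{\lambda^2s}.
\]
Some realization has no larger error, which proves Eq.~\eqref{eq:four}.

Finally, for $n\ge3$ take $s=\lfloor n/3\rfloor$ and $\lambda=s^{-1/3}$. By Eqs.~\eqref{eq:four} and~\eqref{eq:scaling},
\[
\Omega_n^2\ge\frac{1-8s^{-1/3}}{(2+s^{-1/3})^2}\,\OB^2 .
\]
This gives the remaining bound, with small $n$ absorbed into $C$. \qed

\subsection{Proof of Theorem~\ref{thm:half}}\label{app:half}

The examples rest on a classical contrast: partial sums of $\sum_k\sin(ky)/k$ are bounded, whereas those of $\sum_k\cos(ky)/k$ have a positive logarithmic peak. For integers $1\le M\le K$ define
\[
\mathcal K=\{k\equiv1\ (\mathrm{mod}\ 4):M\le k\le K\},\qquad
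\rho(y)=\sum_{k\in\mathcal K}\frac{\sin ky}k,\qquad\Lambda=\sum_{k\in\mathcal K}\frac1k .
\]
Then $|\rho|\le\Lambda=\rho(\pi/2)$ and $\rho(y+\pi)=-\rho(y)$.

\begin{lemma}\label{lem:peak}
For $y\in[0,\pi]$ we have $-2\le\rho(y)\le2+\big(\log\frac1{|y-\pi/2|}\big)_+$.
\end{lemma}

\begin{proof}
Let $u\le\pi/4$ be the distance from $y$ to $\{0,\pi/2,\pi\}$. The case $u=0$ is immediate. Sums of $\mathrm e^{\mathrm iky}$ over consecutive elements of $\mathcal K$ have modulus at most $1/\sin2u\le1/u$. By Abel summation, the terms with $k>1/u$ contribute at most $1$ in modulus.

Consider the terms with $k\le1/u$. If the nearest point is $0$ or $\pi$, each has modulus at most $u$, so their sum has modulus at most $1$. If the nearest point is $\pi/2$, they equal $\cos(ku)/k\ge0$ and sum to at most $1+\log(1/u)$.
\end{proof}

\paragraph{The prior.}
For an integer $N\ge2$ and $V>0$, set
\[
\langle a_j^2\rangle=V\quad(1\le j<N),\qquad\langle a_{Nk}^2\rangle=k^{-2}\quad(k\in\mathcal K),
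\]
and let all other amplitudes vanish. Write $\varsigma=\sigma^2/m$. Since $\Omega$ is invariant under rescaling, we normalize strategies to $W=1$. With $Q=\sum_{j<N}G(j)^2$, Eq.~\eqref{eq:omega} becomes
\begin{equation}\label{eq:Gamma}
\langle\delta^2\rangle\,\Omega^2=\frac{\big(V\sum_{j<N}jG(j)+N\sum_iw_i\rho(Nx_i)\big)^2}{VQ+\sum_{k\in\mathcal K}G(Nk)^2/k^2+\varsigma}.
\end{equation}

Consider the $N$ positions $z_l=(l+\frac12)\pi/N$ with weights $(-1)^l/N$, for $0\le l<N$. They give $G(Nk)=1$ for $k\in\mathcal K$. They also give $G(j)=0$ for $1\le j<N$, as one sees by putting $a=j\pi/N$ in the telescoping identity
\[
2\cos(a/2)\sum_{l=0}^{N-1}(-1)^l\sin\big((l+\tfrac12)a\big)=(-1)^{N-1}\sin(Na).
\]
Since $\sum_{k\in\mathcal K}k^{-2}\le2/M$, we conclude that
\begin{equation}\label{eq:good}
\langle\delta^2\rangle\,\Omega_N^2\ge\frac{N^2\Lambda^2}{\varsigma+2/M}.
\end{equation}

\paragraph{Part (a).}
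It suffices to treat large $\nu$. Take $N=2$, $V=1$, $M=\lfloor\sqrt{\nu/2}\rfloor$, $K=M^2$ and $\varsigma=1/M$. The prior is supported in $[\nu]$, and $\Lambda\ge c\log\nu$. For a single position $x\in[0,\pi]$, the right side of Eq.~\eqref{eq:Gamma} is at most
\[
\frac{(1+2|\rho(2x)|)^2}{\sin^2x+1/M}.
\]
This is at most $C\Lambda^2$ for $x\in[\pi/8,7\pi/8]$. For all other $x$ it is at most $CM$, by Lemma~\ref{lem:peak}. Comparison with Eq.~\eqref{eq:good} gives
\[
\frac{\Omega_1^2}{\Omega_2^2}\le C\Big(\frac1M+\frac1{\Lambda^2}\Big)\le\frac C{\log^2\nu}.
\]

\paragraph{Part (b).}
Take $N=n+1$ and $M=1$. For $h=1,2,\dots$ put $\varsigma=h$ and $V=h^2$, and choose $K$ so large that $\Lambda\ge h^3$. For each $h$, compactness provides a strategy with $W=1$ and $n$ positions in $[0,\pi]$ that attains $\Omega_n$. Let $Q_h$ be its value of $Q$, and set
\[
Z_h=\frac1\Lambda\sum_iw_i\rho(Nx_i).
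\]
Changing the sign of all weights if necessary, we have $0\le Z_h\le1$. Equations~\eqref{eq:Gamma} and~\eqref{eq:good} yield
\begin{equation}\label{eq:ratio}
\frac{\Omega_n^2}{\Omega_{n+1}^2}\le\frac{h+2}h\cdot\frac{(Z_h+N/h)^2}{1+hQ_h}.
\end{equation}
Pass to a subsequence along which $x_i\to\bar x_i$ and $w_i\to\bar w_i$ for all $i$. Then $Q_h$ converges. If its limit is positive, the right side of Eq.~\eqref{eq:ratio} tends to $0$ and we are done.

Otherwise $\sum_i\bar w_i\sin(j\bar x_i)=0$ for $j=1,\dots,n$. The function $\sin(jx)/\sin x$ is a polynomial of degree $j-1$ in $\cos x$. Hence $\sum_i\bar w_i\sin(\bar x_i)P(\cos\bar x_i)=0$ for all polynomials $P$ of degree less than $n$. There are at most $n$ distinct limit points, so Lagrange interpolation gives
\begin{equation}\label{eq:cancel}
\sum_{i:\,\bar x_i=z}\bar w_i=0\qquad\text{for every }z\in(0,\pi).
\end{equation}

We now bound $Z_h$ with Lemma~\ref{lem:peak}. If $\bar x_i$ is none of the points $z_l$, then $\rho(Nx_i)$ stays bounded, so the index $i$ contributes $o(1)$. If $\bar x_i=z_l$, then eventually $-2\le(-1)^l\rho(Nx_i)\le\Lambda$, so it contributes at most $((-1)^l\bar w_i)_++o(1)$. By Eq.~\eqref{eq:cancel},
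\[
\limsup_hZ_h\le\sum_l\sum_{i:\,\bar x_i=z_l}\big((-1)^l\bar w_i\big)_+=\frac12\sum_l\sum_{i:\,\bar x_i=z_l}|\bar w_i|\le\frac12 .
\]
Equation~\eqref{eq:ratio} therefore gives $\Omega_n\le(\frac12+\varepsilon)\,\Omega_{n+1}$ for all large $h$ in the subsequence. \qed

\end{document}
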